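\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sall}{S_{\mathrm{all}}}
\newcommand{\tp}{\tilde p}
\allowdisplaybreaks

\title{On the role of Hamiltonian cycles in the stability margin of
vehicular formations with unknown leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability margin of a formation of $N$ vehicles whose
control gains are fixed before it is known which vehicles will lead. Hao
and Barooah showed that asymmetric gains keep the margin of a lattice
formation away from $0$ uniformly in $N$, but their asymmetry must point
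toward the leaders. We determine when this knowledge can be dispensed
with. For double integrators with common position and velocity gains and
bounded nonnegative link weights, there is a dichotomy. If the
information graph has a Hamiltonian cycle, one choice of weights gives a
size-independent margin for every nonempty set of leaders. If it has
none, then for every choice of weights some single leader makes the
margin $O(\ln N/N)$, and this order cannot be improved in general. Richer
controllers escape the bound when there is exactly one leader: on every
connected graph, a symmetric law tuned to the degrees of a spanning tree
places all closed-loop eigenvalues at one point, wherever the leader is.
Our main result is that this escape closes when the set of leaders is
arbitrary. Consider any linear controller, possibly heterogeneous and
dynamic, that has bounded order and gains, exchanges no messages, and has
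nonnegative relative position gains at zero frequency. On a
non-Hamiltonian graph, some set of leaders makes its margin
$O((\ln^3 N/N)^{1/4})$. Within this class, large lattices of dimension at
least two therefore admit a size-independent margin for all leader sets
exactly when the number of vehicles is even.
\end{abstract}

\section{Introduction}
We study a large formation in which each vehicle computes its control
from measurements relative to its neighbors in an information graph. Some
vehicles, the leaders, move along their desired trajectories, and the
others have to keep prescribed separations. Performance is measured by
the stability margin, which is the distance from the imaginary axis to
the rightmost closed-loop eigenvalue of a stable formation.

With symmetric weights and a single leader, the margin of the standard
control laws on a bounded-degree graph vanishes as the number $N$ of
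vehicles grows~\cite{HB,PS}. Small asymmetry slows the
decay~\cite{BMH,HBM}. Hao and Barooah~\cite{HB} proved that a fixed amount
of asymmetry stops it on lattices of any dimension, and they obtained a
similar result for consensus in~\cite{HBcons}. Later work has examined the
effect of asymmetry on disturbance amplification~\cite{HMHS,HKA} and has
proposed other scalable designs~\cite{HT,Pates}.

The design of~\cite{HB} makes each vehicle favor the neighbor that is
closer to the leaders, so the designer has to know where the leaders are.
A wrong guess is costly. If the last vehicle of an asymmetric platoon
becomes its only leader, the margin is exponentially small in $N$
(Remark~\ref{rem:wrong}). Yet leadership often cannot be planned. It may
fall to whichever vehicles detect a target, receive a positioning signal
or are taken over by an operator. It is known that an unplanned leader
destroys the size-independent convergence rate of undirected expander
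networks~\cite{TMS,TBS,YSSM}. The grounded Laplacian of a directed network
has been studied for a given leader set~\cite{PSJ}. These works leave a
basic question unanswered: on which graphs can \emph{one fixed} controller
give a size-independent margin, whichever vehicles lead?

In this paper we show that the answer is governed by Hamiltonian cycles.
We prove three results.
\begin{enumerate}
\item For the control laws of~\cite{HB} with arbitrary bounded nonnegative
  weights, the best worst-case margin is of order $1$ on Hamiltonian
  graphs and is $O(\ln N/N)$ on all other graphs
  (Theorem~\ref{thm:weights}). No intermediate rate occurs.
\item If there is exactly one leader, an explicit symmetric controller
  outside that class gives a size-independent margin on every connected
  graph (Theorem~\ref{thm:tree}).
\item If the set of leaders is arbitrary, Hamiltonicity is necessary for
  every linear controller of bounded order and gain that exchanges no
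  messages and has nonnegative position gains at zero frequency
  (Theorem~\ref{thm:main}). This covers heterogeneous vehicles, unrelated
  position and velocity gains, and dynamic compensators.
\end{enumerate}

The closest earlier work that we know of lies outside formation control.
Hamiltonian cycles have been characterized as the exact optimizers of
hitting-time functionals of Markov chains~\cite{BEFN,LE,BM}. Hitting times
do not explain the gap found here, since they can be of order $N$ on a
cycle with one pendant node, just as on a cycle. Our proof of the third
result borrows three known tools: the passage from a zero-free region to
low-degree approximation~\cite{Barv}, the symmetrization of a function of
sets~\cite{MP}, and the random walk loop measure~\cite[Ch.~9]{LL}. The
second result rests on the tree case of the Ihara--Bass
formula~\cite{Bass}. It is related to wave-absorbing control~\cite{MHHS}
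and to the factorized designs of~\cite{HT,Pates}.

Our subject is the stability margin. Apart from one bound in
Theorem~\ref{thm:tree}, we make no claim about disturbance amplification,
which can be exponential even when the margin is
size-independent~\cite{HMHS}.

Section~\ref{sec:problem} states the problem and the results.
Section~\ref{sec:one} treats one unknown leader, and
Section~\ref{sec:all} treats an unknown set of leaders. Lattices are
discussed in Section~\ref{sec:lattice}, and Section~\ref{sec:sum} is a
summary. The appendix collects the determinant identities that we use.

\section{Problem statement and results}\label{sec:problem}
\subsection{Problem statement}
The information graph $\mathbf G$ is a connected undirected graph on a set
$V$ of $N\ge3$ vehicles, and $\mathcal N_i$ is the set of neighbors of $i$.
The graph is \emph{Hamiltonian} if it has a simple cycle through all of its
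nodes. As in~\cite{HB}, the coordinates of motion are decoupled and the
desired trajectories have a common constant velocity. We write $\tp_i$ for
the position tracking error of vehicle $i$.

A \emph{leader} has $\tp_i\equiv0$. The remaining vehicles form the set $U$
of \emph{followers}, with $\emptyset\ne U\subsetneq V$. Every vehicle is
given a control law in advance and uses it whenever it is a follower. The
law does not depend on $U$. For a matrix $Q$ indexed by $V$, we write $Q_U$
for the principal submatrix on $U$ and $\rho(Q)$ for the spectral radius.
We abbreviate $U\setminus\{v\}$ by $U-v$.

We consider two classes of controllers. In the first, the vehicles are
double integrators, $\ddot\tp_i=u_i$, and use relative position and
absolute velocity (RPAV) feedback or relative position and relative
velocity (RPRV) feedback:
\begin{align}
\text{RPAV:}\quad u_i&=-k_0\sum_{j\in\mathcal N_i}w_{ij}(\tp_i-\tp_j)
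   -b_0\dot\tp_i,\label{eq:rpav}\\
\text{RPRV:}\quad u_i&=-\sum_{j\in\mathcal N_i}w_{ij}
   \big(k_0(\tp_i-\tp_j)+b_0(\dot\tp_i-\dot\tp_j)\big).\label{eq:rprv}
\end{align}
Here $k_0,b_0>0$ are fixed. The \emph{weights} satisfy $w_{ij}\ge0$ and
$\sum_jw_{ij}\le1$, and $w_{ij}$ need not equal $w_{ji}$. Any other bound on
the total weight can be absorbed into $k_0$ and $b_0$. Let $L$ be the
Laplacian, with $L_{ii}=\sum_jw_{ij}$ and $L_{ij}=-w_{ij}$.

The second class is much larger. Each follower, together with its
controller, obeys
\begin{align}\label{eq:general}
d_i\big(\tfrac{d}{dt}\big)\tp_i
 =\sum_{j\in\mathcal N_i}n_{ij}\big(\tfrac{d}{dt}\big)\tp_j ,
\end{align}
where $d_i$ and $n_{ij}$ are real polynomials.

\begin{definition}\label{def:coop}
The system~\eqref{eq:general} is \emph{cooperative, with order $m$ and gain
bound $a\ge1$}, if the following hold for every $i$.
\begin{enumerate}
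\item $d_i$ is monic, $1\le\deg d_i\le m$, and $\deg n_{ij}<\deg d_i$.
\item The absolute values of the non-leading coefficients of $d_i$ and of
  the coefficients of all $n_{ij}$, $j\in\mathcal N_i$, add up to at most $a$.
\item $n_{ij}(0)\ge0$ for all $j$, and $d_i(0)=\sum_jn_{ij}(0)$.
\end{enumerate}
\end{definition}

The last condition says that positions are measured only relatively, with
nonnegative gains at zero frequency. All other coefficients may have either
sign. A vehicle senses the motion of its neighbors but does not receive
their controller states. For example, a double integrator with position
gains $k_{ij}\ge0$, arbitrary relative velocity gains $b_{ij}$ and an
arbitrary absolute velocity gain $b_i$ has
\[
d_i=s^2+\Big(b_i+\sum_jb_{ij}\Big)s+\sum_jk_{ij},\qquad
n_{ij}=b_{ij}s+k_{ij}.
\]
In particular, \eqref{eq:rpav} and~\eqref{eq:rprv} are cooperative with
$m=2$ and $a=\max\{1,2(k_0+b_0)\}$.

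Let $P(s)$ be the matrix with diagonal entries $d_i(s)$ and off-diagonal
entries $-n_{ij}(s)$, where $n_{ij}=0$ for non-neighbors. The closed-loop
eigenvalues with follower set $U$ are the roots of $\det P_U(s)$.

\begin{definition}
The \emph{stability margin} with follower set $U$ is
$S(U)=-\max\{\Re s:\det P_U(s)=0\}$. It is positive exactly when the closed
loop is exponentially stable. The worst-case margins over single leaders
and over all leader sets are
\[
S_1=\min_{\ell\in V}S(V-\ell),\qquad
\Sall=\min_{\emptyset\ne U\subsetneq V}S(U)\le S_1 .
\]
\end{definition}

\subsection{Results}
For comparison, we first recall what is known when the leaders are given.

\begin{proposition}[\cite{HB}]\label{prop:known}
Consider RPAV or RPRV feedback.
\begin{enumerate}
\item Let the leaders occupy one face of a lattice. Let the weights toward
  and away from that face be proportional to $1+\epsilon$ and $1-\epsilon$,
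  and the other weights to $1$, with fixed $\epsilon\in(0,1)$. Then the
  margin has a positive lower bound independent of $N$.
\item On bounded-degree graphs with one leader and bounded symmetric
  weights, the margin tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:wrong}
Take a platoon $1,\dots,N$ with $w_{i,i-1}=(1+\epsilon)/2$ and
$w_{i,i+1}=(1-\epsilon)/2$, and let vehicle $N$ be the only leader. The
matrix $L_{V-N}$ is self-adjoint for the inner product with weights
$\kappa^i$, where $\kappa=(1-\epsilon)/(1+\epsilon)$. The Rayleigh quotient
of the constant vector shows that it has an eigenvalue of at most
$\kappa^{N-2}$. By Lemma~\ref{lem:margin} below, the margin is then
exponentially small.
\end{remark}

Our first theorem allows partial knowledge, in the form of a set of
vehicles that are eligible to lead.

\begin{theorem}\label{thm:weights}
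Let $\mathcal M\subseteq V$ be a set of $M\ge3$ candidate leaders, and
consider the control laws~\eqref{eq:rpav} and~\eqref{eq:rprv}.
\begin{enumerate}
\item Suppose that a simple cycle of $\mathbf G$ passes through all
  candidates. Fix $\epsilon\in(0,1]$ and put
  $\lambda_\epsilon=1-\sqrt{1-\epsilon^2}$. There are weights such that,
  for every leader set that contains a candidate,
  \[
  S^{\rm(RPAV)}(U)\ge\min\Big\{\frac{b_0}{2},
     \frac{k_0\lambda_\epsilon}{b_0}\Big\},\qquad
  S^{\rm(RPRV)}(U)\ge\min\Big\{\frac{b_0\lambda_\epsilon}{2},
     \frac{k_0}{b_0}\Big\}.
  \]
\item Suppose that there is no such cycle. For every choice of weights
  there is a candidate $\ell$ such that $L_{V-\ell}$ has a real eigenvalue
  in $[0,(1+2\ln M)/M]$. For this leader,
  \[
  S^{\rm(RPAV)}(V-\ell)\le\frac{2k_0}{b_0}\,\frac{1+2\ln M}{M},\qquad
  S^{\rm(RPRV)}(V-\ell)\le\frac{b_0}{2}\,\frac{1+2\ln M}{M}.
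  \]
\end{enumerate}
\end{theorem}

With $\mathcal M=V$, the two cases are the Hamiltonian and the
non-Hamiltonian graphs. Corollary~\ref{cor:lattice} shows that the order
$\ln N/N$ is attained. The next theorem shows that the obstruction
disappears if there is only one leader and the gains are allowed a
different form.

\begin{theorem}\label{thm:tree}
Let the vehicles be double integrators and let $\alpha>0$. Fix a spanning
tree of $\mathbf G$. Let $\nu_i$ be the degree of $i$ in the tree, and let
$e_i=\sum_j(\tp_i-\tp_j)$, summed over the tree neighbors of $i$. Consider
either of the laws
\begin{align}
u_i&=-\alpha^2e_i-\alpha\dot e_i-(2-\nu_i)\alpha\dot\tp_i,
   \label{eq:static}\\
u_i(s)&=-\frac{(s+\alpha)^2(2\alpha s+\alpha^2)}
   {(s+\alpha)^2-(\nu_i-1)(2\alpha s+\alpha^2)}\,e_i(s).\label{eq:dynamic}
\end{align}
For every single leader, all closed-loop eigenvalues equal $-\alpha$, so
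$S_1=\alpha$. Under~\eqref{eq:static} with a single leader, the $H_\infty$
norm from acceleration disturbances to the position errors is at most
$N^2/(2\alpha^2)$.
\end{theorem}

The law~\eqref{eq:static} is static. The law~\eqref{eq:dynamic} needs only
relative positions and velocities, and a second-order filter. Both are
cooperative, with a gain bound that depends only on $\alpha$ and
$\max_i\nu_i$. Both are symmetric, in that a vehicle treats all of its tree
neighbors alike. They do not contradict Proposition~\ref{prop:known},
because they are not of the form~\eqref{eq:rpav} or~\eqref{eq:rprv}.

Our main result is that no cooperative design can do the same for all
leader sets.

\begin{theorem}\label{thm:main}
Let~\eqref{eq:general} be cooperative, with order $m$ and gain bound $a$.
If $\mathbf G$ is not Hamiltonian, then
\begin{align}\label{eq:main}
\Sall\le300\,a\Big(\frac{m\ln^3N}{N}\Big)^{1/4}.
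\end{align}
More generally, \eqref{eq:main} holds whenever the arcs $(i,j)$ with
$n_{ij}(0)>0$ contain no directed Hamiltonian cycle.
\end{theorem}

Theorems~\ref{thm:weights} and~\ref{thm:main} immediately give the
following characterization.

\begin{corollary}\label{cor:equiv}
For a sequence of connected graphs with $N\to\infty$, the following are
equivalent.
\begin{enumerate}
\item All but finitely many of the graphs are Hamiltonian.
\item There are weights for which $\liminf S_1>0$ under~\eqref{eq:rpav}
  (equivalently, under~\eqref{eq:rprv}).
\item There are cooperative systems, with order and gain bound independent
  of $N$, for which $\liminf\Sall>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
(1) Theorem~\ref{thm:main} restricts the controller as well as the graph.
In a large formation, any cooperative design with a size-independent $\Sall$
contains a directed ring through all vehicles. (2) By
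Theorem~\ref{thm:tree}, $\Sall$ cannot be replaced by $S_1$ in
Theorem~\ref{thm:main}. (3) Weight design for an unknown leader is hard even
approximately. Let $\lambda^*(\mathbf G)$ be the maximum over weights of the
smallest real eigenvalue among the matrices $L_{V-\ell}$. The proof of
Theorem~\ref{thm:weights} gives $\lambda^*=1$ for Hamiltonian graphs and
$\lambda^*\le(1+2\ln N)/N$ for the others. Hamiltonicity is NP-complete for
finite induced subgraphs of the planar lattice~\cite{IPS}. Hence it is
NP-hard to approximate $\lambda^*$ within a factor $N^{1-c}$, for any fixed
$c>0$, even on these graphs.
\end{remark}

\section{Stability margin with one unknown leader}\label{sec:one}
Triangularizing $L_U$, as in~\cite{HB}, shows that the closed-loop
eigenvalues are the roots of
\begin{align}\label{eq:modes}
s^2+b_0s+k_0\lambda\quad\text{(RPAV)},\qquad
s^2+\lambda(b_0s+k_0)\quad\text{(RPRV)},
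\end{align}
where $\lambda$ runs over the eigenvalues of $L_U$. The matrix $W=I-L$ is
stochastic. By the Perron--Frobenius theorem, $1-\rho(W_U)\in[0,1]$ is the
smallest real eigenvalue of $L_U$.

\begin{lemma}\label{lem:margin}
Let $\lambda\ge0$, and let $-\sigma$ be the largest real part of a root of
one of the polynomials~\eqref{eq:modes}. Then
\[
\min\Big\{\frac{b_0}{2},\frac{k_0\lambda}{b_0}\Big\}\le\sigma
 \le\frac{2k_0\lambda}{b_0}\ \ \text{(RPAV)},\qquad
\min\Big\{\frac{b_0\lambda}{2},\frac{k_0}{b_0}\Big\}\le\sigma
 \le\frac{b_0\lambda}{2}\ \ \text{(RPRV)}.
\]
\end{lemma}
\begin{IEEEproof}
The case $\lambda=0$ is clear. For $s^2+bs+k$ with $b,k>0$, we have
$\sigma=b/2$ if $b^2\le4k$, and $\sigma=2k/(b+\sqrt{b^2-4k})$ otherwise. In
both cases $\min\{b/2,k/b\}\le\sigma\le\min\{b/2,2k/b\}$.
\end{IEEEproof}

The next lemma contains the dichotomy. A \emph{directed cycle} of a
nonnegative matrix $Q$ is a simple cycle of its positive entries, where
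lengths one and two are allowed. We write $Q(C)$ for the product of the
entries along $C$, and we also use $C$ for the set of nodes of the cycle.

\begin{lemma}\label{lem:gap}
Let $W$ be stochastic and let $\mathcal M$ be a set of $M\ge3$ states. If no
directed cycle of $W$ contains $\mathcal M$, then
\[
\rho_*:=\max_{\ell\in\mathcal M}\rho(W_{V-\ell})\ge1-\frac{1+2\ln M}{M}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\rho_*<1-1/M$. Take any $r$ with $\rho_*<r<1-1/M$, and put
$z=(1-1/M)/r>1$ and $Q=zW$. Then $\rho(Q_{V-\ell})\le1-1/M$ for all
$\ell\in\mathcal M$.

Since $\rho_*<1$, the Markov chain $W$ reaches every candidate from every
state. It therefore has a unique stationary distribution $\pi$, which is
positive on $\mathcal M$. Choose $u\in\mathcal M$ with $\pi_u\le1/M$. The
return time $\tau$ to $u$ has mean $1/\pi_u\ge M$, so Jensen's inequality
gives
\begin{align}\label{eq:jensen}
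F:=\Ex_u z^{\tau}\ge z^M .
\end{align}

Write $\chi(U)=\det(I-Q_U)$. We use the three parts of Lemma~\ref{lem:det}
in the appendix. By part 2,
\[
F\,\chi(V-u)=\sum_{C\ni u}Q(C)\,\chi(V\setminus C).
\]
Each cycle $C$ in this sum misses some $v\in\mathcal M-u$. For such $v$,
part 3 gives $\chi(V\setminus C)\le\chi((V\setminus C)-v)$. Applying part 1
to the set $V-v$, we obtain
\begin{align*}
F\,\chi(V-u)
&\le\sum_{v\in\mathcal M-u}\ \sum_{C\ni u,\;C\not\ni v}
    Q(C)\,\chi\big((V-v)\setminus C\big)\\
&=\sum_{v\in\mathcal M-u}\big(\chi(V-u-v)-\chi(V-v)\big).
\end{align*}
By part 3, $\chi(V-v)>0$ and $\chi(V-u-v)\le M\chi(V-u)$. Hence
$F\le M(M-1)$. Together with~\eqref{eq:jensen}, this gives
\[
r^{-M}\le M(M-1)(1-1/M)^{-M}=M^2(1-1/M)^{-(M-1)}\le eM^2 .
\]
Thus $r\ge\exp(-(1+2\ln M)/M)\ge1-(1+2\ln M)/M$. Now let
$r\downarrow\rho_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weights}]
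1) Orient the cycle. Each vehicle on it gives weight $(1+\epsilon)/2$ to the
next vehicle and $(1-\epsilon)/2$ to the previous one. Each vehicle off the
cycle gives weight $1$ to one neighbor that is closer to the cycle. All
other weights are zero.

If some vehicle on the cycle is a leader, the followers on the cycle form
disjoint paths. The matrix $L_U$ is then block triangular. The block of the
followers off the cycle is triangular with unit diagonal. A path of $n$
followers contributes a tridiagonal Toeplitz block with eigenvalues
$1-\sqrt{1-\epsilon^2}\cos(j\pi/(n+1))$, $1\le j\le n$. So all eigenvalues
are real and at least $\lambda_\epsilon$, and Lemma~\ref{lem:margin} gives
the bounds.

2) A directed cycle of $W=I-L$ through $M\ge3$ nodes would be a simple cycle
of $\mathbf G$. Hence Lemma~\ref{lem:gap} applies and yields the eigenvalue.
The bounds on the margins follow from Lemma~\ref{lem:margin}.
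\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tree}]
For~\eqref{eq:static} put $\phi=s+\alpha$ and $\psi=\alpha$.
For~\eqref{eq:dynamic} put $\phi=(s+\alpha)^2$ and $\psi=2\alpha s+\alpha^2$,
so that $\phi-\psi=s^2$. In both cases the closed loop has the
form~\eqref{eq:general} with
\[
d_i=\phi^2+(\nu_i-1)\psi^2,\qquad
n_{ij}=\phi\psi\quad\text{for tree neighbors }j .
\]
For~\eqref{eq:static} this is immediate. For~\eqref{eq:dynamic} it follows
from the identity
$(\phi-\psi)(\phi-(\nu_i-1)\psi)+\nu_i\phi\psi=\phi^2+(\nu_i-1)\psi^2$.

Root the tree at the leader $\ell$ and let $U=V-\ell$. Let $E$ be the matrix
on $U$ with $E_{ij}=1$ if $j$ is the parent of $i$, and $E_{ij}=0$ otherwise.
Then $E$ is nilpotent and $E+E^T$ is the adjacency matrix of the tree on
$U$. Moreover $E^TE=\operatorname{diag}(\nu_i-1)$, because follower $i$ has
$\nu_i-1$ children. Therefore
\[
P_U(s)=(\phi I-\psi E^T)(\phi I-\psi E),\qquad
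\det P_U(s)=\phi^{2(N-1)} .
\]
All roots equal $-\alpha$.

Under~\eqref{eq:static}, the disturbance transfer matrix is
\[
P_U(s)^{-1}=\sum_{j,k\ge0}\frac{\alpha^{j+k}}{(s+\alpha)^{j+k+2}}\,
E^j(E^T)^k .
\]
For $\Re s\ge0$, each entry is bounded in modulus by its value at $s=0$. The
$H_\infty$ norm is thus at most $\alpha^{-2}\|(I-E)^{-1}\|^2$. The squared
Frobenius norm of $(I-E)^{-1}$ is the sum of the depths of the followers,
which is at most $N^2/2$.
\end{IEEEproof}

\section{Stability margin with an unknown set of leaders}\label{sec:all}
The proof of Theorem~\ref{thm:weights} used a real Perron eigenvalue. A
general cooperative system has positivity only at $s=0$, and its slow modes
may be complex. Theorem~\ref{thm:tree} shows that it may have no slow mode
for any single leader. We therefore argue differently, in two stages.
First, we choose the leaders at random. This turns the margins of all
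leader sets into one estimate on the zero-frequency gains: closed walks
that visit many vehicles, but not all, have exponentially small weight.
Second, we show that such an estimate forces a Hamiltonian cycle.

Throughout this section the system is cooperative and $\sigma:=\Sall>0$. If
$|s|>a$, then $P_U(s)$ is strictly diagonally dominant. Hence all
closed-loop eigenvalues, for all $U\subsetneq V$, satisfy
\begin{align}\label{eq:region}
|s|\le a,\qquad\Re s\le-\sigma .
\end{align}
In particular $\sigma\le a$. Taking $U=\{i\}$ shows that $d_i(0)>0$. So
\[
W_{ij}:=n_{ij}(0)/d_i(0)\quad(i\ne j),\qquad W_{ii}:=0
\]
defines a stochastic matrix. For $U\subsetneq V$ we have
$\det(I-W_U)=\det P_U(0)/\prod_{i\in U}d_i(0)>0$. Thus no proper subset is
closed, $W$ is irreducible, and $\rho(W_U)<1$.

For an irreducible stochastic matrix $W$ and a nonempty $T\subsetneq V$,
define the \emph{loop mass}
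\[
\mu(T)=\sum_{k\ge1}\frac1k\sum_{\{i_1,\dots,i_k\}=T}
 W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}\ \ge0 .
\]
The inner sum is over the sequences of length $k$ whose set of entries is
exactly $T$. Put $\mu(\emptyset)=0$. For $U\subsetneq V$,
\begin{align}\label{eq:f}
f(U):=-\ln\det(I-W_U)=\sum_{k\ge1}\frac{\tr W_U^k}{k}
 =\sum_{T\subseteq U}\mu(T).
\end{align}

\begin{lemma}\label{lem:range}
Let $\delta=\sigma^2/(256a^2)$ and $B=2m(4+\ln(a/\sigma))$. Then
\begin{align}\label{eq:range}
\sum_{T\subseteq U}\mu(T)(1+\delta)^{|T|}\le B|U|
\qquad\text{for all }U\subsetneq V .
\end{align}
\end{lemma}
\begin{IEEEproof}
Realize each equation~\eqref{eq:general} in observer canonical form, with
output $\tp_i$. This gives a block matrix $A=(A_{ij})_{i,j\in V}$ whose
principal block submatrix $A_X$ has characteristic polynomial
$\det P_X(s)$, for every $X\subseteq V$. For $X\subsetneq V$ and $t>0$, put
\[
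h_t(X)=\tr e^{tA_X}-\sum_{i\in X}\tr e^{tA_{ii}},\qquad h_t(\emptyset)=0 .
\]
The two terms involve equally many eigenvalues, at most $m|X|$ each, and all
of them satisfy~\eqref{eq:region}. For $\lambda,\lambda'$ in the open left
half plane, Frullani's integral gives
$\Re\int_0^\infty(e^{\lambda t}-e^{\lambda't})\,dt/t=\ln|\lambda'/\lambda|$.
Summing over the eigenvalues, we obtain
\begin{align}\label{eq:frullani}
f(X)=\int_0^\infty h_t(X)\,\frac{dt}{t}.
\end{align}

Fix $U\subsetneq V$. For a function $H$ of subsets of $U$ and
$y\in\mathbb C$, write
\[
\langle H\rangle_y=\sum_{X\subseteq U}y^{|X|}(1-y)^{|U|-|X|}H(X).
\]
For $y\in[0,1]$, this is the mean of $H$ when each vehicle of $U$ is
independently a follower with probability $y$. Put
$g_t(y)=\langle h_t\rangle_y$. By~\eqref{eq:f} and~\eqref{eq:frullani}, for
every $y\in\mathbb C$,
\begin{align}\label{eq:sym}
\sum_{T\subseteq U}\mu(T)\,y^{|T|}=\langle f\rangle_y
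 =\int_0^\infty g_t(y)\,\frac{dt}{t}.
\end{align}

We bound $g_t$ in two ways. Let $c=2m|U|$ and
$y(\zeta)=\frac12+\frac14(\zeta+\zeta^{-1})$. This map sends the unit circle
onto $[0,1]$. So by~\eqref{eq:region},
\begin{align}\label{eq:inner}
|g_t(y(\zeta))|\le c\,e^{-\sigma t}\qquad(|\zeta|=1).
\end{align}
Next, expand $g_t(y)=\sum_{k\ge1}q_k(y)t^k/k!$, where $q_k(y)$ is the average
$\langle\cdot\rangle_y$ of $\tr A_X^k-\sum_{i\in X}\tr A_{ii}^k$. Since
\[
\tr A_X^k=\sum_{i_1,\dots,i_k\in X}\tr(A_{i_1i_2}\cdots A_{i_ki_1}),
\]
and each term involves at most $k$ vehicles, $q_k$ is a polynomial of degree
at most $k$. By~\eqref{eq:region}, $|q_k|\le ca^k$ on $[0,1]$. The maximum
principle, applied to $\zeta^{-k}q_k(y(\zeta))$ on $|\zeta|\ge1$, gives
$|q_k(y(\zeta))|\le c(a|\zeta|)^k$ there. Hence
\begin{align}\label{eq:outer}
|g_t(y(\zeta))|\le c\,(e^{eat}-1)\qquad(1\le|\zeta|\le e).
\end{align}

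Let $\theta=\sigma/(8a)\le1/8$ and
$y_*=y(e^\theta)=1+\sinh^2(\theta/2)\ge1+\delta$. Hadamard's three circles
theorem, applied to~\eqref{eq:inner} and~\eqref{eq:outer}, yields
\[
|g_t(y_*)|\le c\exp\big(-(1-\theta)\sigma t+\theta eat\big)
\le c\,e^{-\sigma t/2}.
\]
In~\eqref{eq:sym} we use~\eqref{eq:outer} for $t\le1/(ea)$ and the last bound
for larger $t$. This gives
\[
\sum_{T\subseteq U}\mu(T)\,y_*^{|T|}
\le c\Big(e-1+\ln\frac{2ea}{\sigma}+\int_1^\infty\frac{e^{-x}}{x}\,dx\Big)
\le c\Big(4+\ln\frac a\sigma\Big).
\]
Since $\mu\ge0$ and $y_*\ge1+\delta$, the lemma follows.
\end{IEEEproof}

The second stage concerns Markov chains only.

\begin{lemma}\label{lem:ham}
Let $W$ be an irreducible stochastic matrix on $N\ge3$ states that has no
directed Hamiltonian cycle. Suppose that~\eqref{eq:range} holds for some
$B\ge1$ and $\delta\in(0,1]$. Then
\[
N\le48BK^2,\qquad\text{where }K=\frac{\ln(4BN)}{\ln(1+\delta)} .
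\]
\end{lemma}
\begin{IEEEproof}
Note that $K\ge1$, $(1+\delta)^K=4BN$ and $4BN\le e^K$. Put
\[
\Lambda=5BK,\qquad\Theta=\exp\Big(3\Lambda+1-\frac{N}{2K}\Big).
\]
Call a set $T$ \emph{large} if $N/2\le|T|<N$, and let $\beta$ be the total
loop mass of the large sets. Each large set lies in some $V-u$.
So~\eqref{eq:range} gives
\begin{align}\label{eq:beta}
\beta\le BN^2(1+\delta)^{-N/2}\le\exp\Big(2K-\frac N{2K}\Big)
\le e^{-\Lambda}\Theta .
\end{align}

For a state $v$, consider the successive excursions of the chain from $v$
back to $v$. Let $R_1,R_2,\dots$ be the sets of states that they visit.
These sets are independent and identically distributed, and they contain
$v$. Put $Y_k=R_1\cup\dots\cup R_k$ and $Y_0=\emptyset$. For
$v\in U\subsetneq V$, part 2 of Lemma~\ref{lem:det} and~\eqref{eq:f} give
\begin{align}\label{eq:escape}
\sum_{v\in T\subseteq U}\mu(T)=f(U)-f(U-v)=-\ln\Prob(R_1\not\subseteq U).
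\end{align}
The right side equals $\sum_{k\ge1}\Prob(Y_k\subseteq U)/k$. By induction on
$|T|$, it follows that
\begin{align}\label{eq:loops}
\mu(T)=\sum_{k\ge1}\frac{\Prob(Y_k=T)}{k}\qquad(v\in T\subsetneq V).
\end{align}

\emph{Step 1: no state is very hard to reach.} We claim that for all distinct
states $v$ and $u$, with excursions taken from $v$,
\begin{align}\label{eq:step1}
\sum_{T\ni v,\;T\not\ni u}\mu(T)=-\ln\Prob(u\in R_1)\le\Lambda .
\end{align}
The equality is~\eqref{eq:escape} with $U=V-u$. Let $\eta=\Prob(u\in R_1)$.
We may assume $\eta<1/8$. Put $j=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. Let
$\Prob'$ and $\Ex'$ refer to excursions conditioned to avoid $u$. For
$j\le k<2j$ we have $(1-\eta)^k\ge1/2$, and the sum of $1/k$ over this range
is at least $1/2$. By~\eqref{eq:range}, \eqref{eq:loops} and Jensen's
inequality,
\[
BN\ge\sum_{k=j}^{2j-1}\frac{(1-\eta)^k}{k}\,\Ex'(1+\delta)^{|Y_k|}
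\ge\frac14(1+\delta)^{\Ex'|Y_j|}.
\]
Hence $\Ex'|Y_j|\le K$. With $\gamma_x=\Prob'(x\in R_1)$, this reads
\[
K\ge\sum_x\big(1-(1-\gamma_x)^j\big)\ge\frac12\sum_x\min\{1,j\gamma_x\}.
\]
Let $X=\{x:\gamma_x\ge1/j\}$. This set contains $v$ but not $u$. It satisfies
$|X|\le2K$ and $\sum_{x\notin X}\gamma_x\le2K/j\le16K\eta$. Therefore
\[
\Prob(R_1\not\subseteq X)\le\eta+16K\eta\le17K\eta .
\]
On the other hand, \eqref{eq:escape} and~\eqref{eq:range} give
$-\ln\Prob(R_1\not\subseteq X)\le f(X)\le2BK$. Thus
$\ln(1/\eta)\le2BK+\ln(17K)\le5BK$, which proves~\eqref{eq:step1}.

\emph{Step 2: a description of one excursion.} From now on $v$ is fixed. Write
$\chi(U)=\det(I-W_U)$, which equals $e^{-f(U)}$ for $U\subsetneq V$. By part 2
of Lemma~\ref{lem:det}, for every $U\ni v$, including $U=V$,
\[
\Prob(R_1\subseteq U)=\sum_{v\in C\subseteq U}W(C)\,
 \frac{\chi(U\setminus C)}{\chi(U-v)} .
\]
The case $U=V$ shows that the numbers
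$\omega_C=W(C)\chi(V\setminus C)/\chi(V-v)$ form a probability distribution on
the directed cycles through $v$. Let $\mathcal T_C$ be the family of sets that
meet $C$ and do not contain $v$. Using~\eqref{eq:f}, we can rewrite the last
display as
\[
\Prob(R_1\subseteq U)=\sum_{v\in C\subseteq U}\omega_C
 \exp\Big(-\sum_{T\in\mathcal T_C,\;T\not\subseteq U}\mu(T)\Big).
\]
These probabilities determine the law of $R_1$. So $R_1$ has the same law as
the set $R$ generated as follows. Draw a cycle $C$ from $\omega$. Draw
independent Poisson variables $\xi_T$ with means $\mu(T)$, for
$T\in\mathcal T_C$. Let $R$ be the union of $C$ and all $T$ with $\xi_T>0$.
(This is a form of the known relation between loop erasure and the loop
soup~\cite[Ch.~9]{LL}.)

\emph{Step 3: one excursion rarely visits half of the states.} Since no cycle
is Hamiltonian, we can choose for each $C$ a state $u=u(C)\notin C$. Let $R'$
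be the union of $C$ and the sets $T$ with $\xi_T>0$ and $u\notin T$. Let
\[
Z=\sum_{T\in\mathcal T_C,\;T\ni u}\xi_T\,|T| .
\]
Given $C$, the variables $R'$ and $Z$ are independent, and $|R|\le|R'|+Z$.
By~\eqref{eq:step1} with the roles of $u$ and $v$ exchanged, the sets that
contain $u$ but not $v$ have total loop mass at most $\Lambda$. Hence
$\Prob(Z=0\mid C)\ge e^{-\Lambda}$.

If $Z=0$ and $|R'|\ge N/2$, then $R=R'$ misses $u$, so $R$ is large. The term
$k=1$ of~\eqref{eq:loops} gives $\Prob(R\text{ is large})\le\beta$. Therefore,
by~\eqref{eq:beta},
\[
\Prob(|R'|\ge N/2)\le e^\Lambda\beta\le\Theta .
\]

To bound $Z$, note that $e^{|T|/K}\le e$ if $|T|\le K$. If $|T|>K$, then
\[
e^{|T|/K}\le e\,(4BN)^{|T|/K-1}=\frac{e\,(1+\delta)^{|T|}}{4BN}.
\]
The exponential moment of a Poisson sum and~\eqref{eq:range} now give
\[
\ln\Ex\big[e^{Z/K}\mid C\big]\le\sum_{T\ni u,\;T\not\ni v}\mu(T)e^{|T|/K}
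\le e\Lambda+\frac e4\le3\Lambda+1 .
\]
By Markov's inequality, $\Prob(Z\ge N/2)\le\Theta$. It follows that
$\Prob(R=V)\le2\Theta$, and so
\begin{align}\label{eq:step3}
\Prob(|R_1|\ge N/2)\le\beta+2\Theta\le3\Theta .
\end{align}

\emph{Step 4: the chain must nevertheless visit every state.} Let
$J=\lceil2Ne^\Lambda\rceil$. By~\eqref{eq:step1},
$\Prob(Y_J\ne V)\le Ne^{-2N}\le1/2$. Suppose that $Y_J=V$, and let $k\le J$ be
the first index with $|Y_k|\ge N/2$. Either $Y_k$ is large, or $Y_k=V$, in
which case $|R_k|\ge N/2$. By~\eqref{eq:loops},
$\sum_{k\le J}\Prob(Y_k\text{ is large})\le J\beta$. Combining this
with~\eqref{eq:step3}, we get
\[
\frac12\le J\beta+3J\Theta\le4J\Theta\le12Ne^\Lambda\Theta
\le3\exp\Big(K+4\Lambda+1-\frac N{2K}\Big).
\]
Hence $N/(2K)\le K+20BK+1+\ln6\le24BK$, as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $N\ge3$, a directed Hamiltonian cycle of arcs with $n_{ij}(0)>0$ would
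be a Hamiltonian cycle of $\mathbf G$. So it suffices to prove the more
general statement. The bound is trivial if $\sigma=\Sall\le a/N$. It is also
trivial if $m\ge N$, because $\sigma\le a$. Assume that neither holds.

By Lemma~\ref{lem:range}, Lemma~\ref{lem:ham} applies with
$\delta=\sigma^2/(256a^2)$ and $B=2m(4+\ln(a/\sigma))\le10m\ln N$. We have
$\ln(4BN)\le\ln(40N^3)\le7\ln N$ and $\ln(1+\delta)\ge\delta/2$. Thus
$K\le7\cdot512\,(a/\sigma)^2\ln N$, and
\[
N\le48\cdot10\cdot49\cdot512^2\,m\,(a/\sigma)^4\ln^3N
\le300^4\,m\,(a/\sigma)^4\ln^3N .
\]
This is~\eqref{eq:main}.
\end{IEEEproof}

\section{Stability margin with $D$-dimensional lattice information
graph}\label{sec:lattice}
We return to the graphs of~\cite{HB}. Consider the
$N_1\times\dots\times N_D$ lattice with nearest-neighbor edges, where every
$N_d\ge2$ and $N=N_1\cdots N_D$. When the leaders are known,
Proposition~\ref{prop:known} treats all of these graphs alike. When they are
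unknown, the outcome depends on dimension and parity.

\begin{corollary}\label{cor:lattice}
\mbox{}
\begin{enumerate}
\item If $D\ge2$ and $N$ is even, there are weights for which the lower
  bounds of Theorem~\ref{thm:weights} hold for every nonempty leader set.
\item If $D=1$ or $N$ is odd, the upper bounds of Theorem~\ref{thm:weights}
  hold with $M=N$, and~\eqref{eq:main} holds for every cooperative system.
\item If $D\ge2$ and $N$ is odd, then as $N\to\infty$,
  \[
  (1-o(1))\frac{\ln N}{N}\le\lambda^*(\mathbf G)\le\frac{1+2\ln N}{N}.
  \]
  If moreover $b_0^2\ge4k_0$, the largest value of $S_1$ attainable with RPAV
  feedback is of order exactly $\ln N/N$.
\end{enumerate}
\end{corollary}

\begin{remark}
On the $100\times100$ lattice, one choice of weights makes every eigenvalue of
$L_U$ equal to $1$, whichever vehicles lead. On the $101\times101$ lattice,
every choice of weights leaves a leader $\ell$ for which $L_{V-\ell}$ has an
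eigenvalue below $0.002$. For odd lattices with $D\ge2$ there are two simple
remedies. The proof below gives a cycle through all vehicles but one corner,
so by Theorem~\ref{thm:weights} it is enough to bar that corner from being the
only leader. Alternatively, if there is always exactly one leader, one can
apply~\eqref{eq:static} along a Hamiltonian path. Only the two end vehicles of
the path then need their absolute velocity.
\end{remark}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lattice}]
Every lattice has a Hamiltonian path that starts at a corner. So for $D\ge2$
the lattice contains a spanning planar grid with $N_1$ columns and $N/N_1$
rows, whose node $(1,1)$ is a corner of the lattice.

1) Reorder the axes so that $N_1$ is even. Go up the first column. Then
traverse the other columns alternately down and up, omitting the first row,
and return along the first row. This is a Hamiltonian cycle, and
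Theorem~\ref{thm:weights} applies.

2) A path has no cycle, and a bipartite graph has no cycle of odd length. So
the graph is not Hamiltonian.

3) The upper bounds follow from statement 2. For the lower bounds, take the
cycle of statement 1 on columns $2,\dots,N_1$. It contains all edges of column
$2$. For each $j\ge1$ with $2j+1\le N/N_1$, replace the edge from $(2,2j)$ to
$(2,2j+1)$ by the detour through $(1,2j)$ and $(1,2j+1)$. The resulting cycle
misses only $v=(1,1)$.

Let $x$ be a neighbor of $v$, and let $\eta=2\ln N/N$. Vehicle $v$ gives weight
$1$ to $x$. Vehicle $x$ gives weight $1-\eta$ to $v$ and weight $\eta$ to the
next vehicle on the cycle. Every other vehicle gives weight $1$ to the next
vehicle on the cycle. The matrix $W=I-L$ has only two directed cycles, so
\[
\rho(W_{V-v})=\eta^{1/(N-1)},\qquad\rho(W_{V-x})=0,\qquad
\rho(W_{V-\ell})=\sqrt{1-\eta}\quad(\ell\ne v,x).
\]
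Hence $\lambda_0:=1-\max_\ell\rho(W_{V-\ell})\ge(1-o(1))\ln N/N$.

Every eigenvalue $\lambda$ of $L_{V-\ell}$ satisfies
$|1-\lambda|\le1-\lambda_0$. If $b_0^2\ge4k_0$, a root of
$s^2+b_0s+k_0\lambda$ therefore satisfies
\[
\Big|s+\frac{b_0}2\Big|^2=\Big|\frac{b_0^2}4-k_0+k_0(1-\lambda)\Big|
\le\frac{b_0^2}4-k_0\lambda_0 .
\]
This gives $\Re s\le-k_0\lambda_0/b_0$, so $S_1\ge k_0\lambda_0/b_0$.
\end{IEEEproof}

\section{Summary}\label{sec:sum}
We asked when a formation can have a size-independent stability margin if its
gains are fixed before its leaders are known. With RPAV or RPRV feedback and
bounded nonnegative weights, this is possible exactly on Hamiltonian graphs.
On all other graphs, some single leader reduces the margin to $O(\ln N/N)$. A
degree-dependent symmetric controller removes the obstruction when there is
exactly one leader. When any set of vehicles may lead, a Hamiltonian cycle is
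necessary for every cooperative linear design of bounded order and gain.

Some questions remain. We do not know whether the exponent $1/4$ in
Theorem~\ref{thm:main} is sharp. Our impossibility results do not cover
negative position gains at zero frequency, nonlinear or time-varying laws, or
vehicles that exchange messages. The design of Theorem~\ref{thm:tree} relies
on exact tuning, and we do not claim that its margin survives errors in the
gains.

\begin{thebibliography}{99}
\bibitem{HB} H.~Hao and P.~Barooah, ``On achieving size-independent stability
margin of vehicular lattice formations with distributed control,''
arXiv:1108.1844, 2011.

\bibitem{PS} M.~Pirani and S.~Sundaram, ``On the smallest eigenvalue of
grounded Laplacian matrices,'' arXiv:1406.2271, 2014.

\bibitem{BMH} P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based
control design to improve closed-loop stability of vehicular platoons,''
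arXiv:0812.1030, 2008.

\bibitem{HBM} H.~Hao, P.~Barooah, and P.~G. Mehta, ``Stability margin scaling
laws of distributed formation control as a function of network structure,''
\emph{IEEE Trans. Automatic Control}, vol.~56, pp.~923--929, 2011.

\bibitem{HBcons} H.~Hao and P.~Barooah, ``Improving convergence rate of
distributed consensus through asymmetric weights,'' arXiv:1203.2717, 2012.

\bibitem{HMHS} I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Nonzero
bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of
vehicular platoon,'' \emph{IEEE Trans. Automatic Control}, vol.~60,
pp.~2248--2253, 2015.

\bibitem{HKA} I.~Herman, S.~Knorn, and A.~Ahl\'en, ``Disturbance scaling in
bidirectional vehicle platoons with different asymmetry in position and
velocity coupling,'' arXiv:1604.00868, 2016.

\bibitem{HT} J.~Hansson and E.~Tegling, ``A closed-loop design for scalable
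high-order consensus,'' in \emph{IEEE Conf. Decision and Control}, 2023.

\bibitem{Pates} R.~Pates, ``Exploiting heterogeneity in the decentralised
control of platoons,'' arXiv:2406.07271, 2024.

\bibitem{TMS} E.~Tegling, R.~H. Middleton, and M.~M. Seron, ``Scalability and
fragility in bounded-degree consensus networks,'' arXiv:1907.02717, 2019.

\bibitem{TBS} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in
localized consensus dynamics,'' arXiv:2203.11708, 2022.

\bibitem{YSSM} Y.~Yan, S.~St\"udli, M.~M. Seron, and R.~H. Middleton,
``Discrete-time consensus networks: scalability, grounding and
countermeasures,'' arXiv:2102.06633, 2021.

\bibitem{PSJ} M.~Pirani, H.~Sandberg, and K.~H. Johansson, ``A graph-theoretic
approach to the $\mathcal H_\infty$ performance of dynamical systems on
directed and undirected networks,'' arXiv:1804.10483, 2018.

\bibitem{BEFN} V.~S. Borkar, V.~Ejov, J.~A. Filar, and G.~T. Nguyen,
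\emph{Hamiltonian Cycle Problem and Markov Chains}. Springer, 2012.

\bibitem{LE} N.~Litvak and V.~Ejov, ``Markov chains and optimality of the
Hamiltonian cycle,'' \emph{Mathematics of Operations Research}, vol.~34, 2009.

\bibitem{BM} V.~Borkar and L.~Miclo, ``On the fastest finite Markov
processes,'' \emph{J. Mathematical Analysis and Applications}, vol.~481, 2020.

\bibitem{Barv} A.~Barvinok, \emph{Combinatorics and Complexity of Partition
Functions}. Springer, 2016.

\bibitem{MP} M.~Minsky and S.~Papert, \emph{Perceptrons}. MIT Press, 1969.

\bibitem{LL} G.~F. Lawler and V.~Limic, \emph{Random Walk: A Modern
Introduction}. Cambridge University Press, 2010.

\bibitem{Bass} H.~Bass, ``The Ihara--Selberg zeta function of a tree
lattice,'' \emph{International J. Mathematics}, vol.~3, pp.~717--797, 1992.

\bibitem{MHHS} D.~Martinec, I.~Herman, Z.~Hur\'ak, and M.~\v{S}ebek,
``Wave-absorbing vehicular platoon controller,'' \emph{European J. Control},
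vol.~20, 2014.

\bibitem{IPS} A.~Itai, C.~H. Papadimitriou, and J.~L. Szwarcfiter, ``Hamilton
paths in grid graphs,'' \emph{SIAM J. Computing}, vol.~11, pp.~676--686, 1982.
\end{thebibliography}

\appendix
The following identities are standard. We include their proofs for
completeness.

\begin{lemma}\label{lem:det}
Let $Q$ be a nonnegative matrix indexed by $V$. Write $\chi(U)=\det(I-Q_U)$ and
$\chi(\emptyset)=1$. Let $v\in U\subseteq V$. The sums below run over the
directed cycles $C$ of $Q_U$ that pass through $v$.
\begin{enumerate}
\item $\chi(U)=\chi(U-v)-\sum_CQ(C)\chi(U\setminus C)$.
\item Suppose that $\rho(Q_{U-v})<1$. Let $F$ be the total $Q$-weight of the
  walks in $U$ that start at $v$ and end at their first return to $v$. Then
  \[
  F=1-\frac{\chi(U)}{\chi(U-v)}
   =\sum_CQ(C)\,\frac{\chi(U\setminus C)}{\chi(U-v)} .
  \]
\item If $\rho(Q_U)\le r<1$, then $\chi(U)>0$ and
  $1\le\chi(U-v)/\chi(U)\le1/(1-r)$. The hypothesis passes to all subsets of
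  $U$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) In the Leibniz expansion of $\det(I-Q_U)$, group the permutations by their
cycle through $v$. Those that fix $v$ contribute $(1-Q_{vv})\chi(U-v)$. A cycle
$C$ of length at least two contributes $-Q(C)\chi(U\setminus C)$.

2) The Schur complement formula gives
\[
\frac{\chi(U)}{\chi(U-v)}=1-Q_{vv}
 -\sum_{i,j\in U-v}Q_{vi}\big((I-Q_{U-v})^{-1}\big)_{ij}Q_{jv}.
\]
Expanding the inverse in its Neumann series shows that the right side is
$1-F$. The second equality follows from part 1.

3) The polynomial $\det(I-tQ_U)$ has no zero for $t\in[0,1]$, so $\chi(U)>0$.
By Cramer's rule, $\chi(U-v)/\chi(U)=\sum_{k\ge0}(Q_U^k)_{vv}$. The spectral
radius of a nonnegative matrix is at least that of any principal submatrix.
This gives the last assertion, and also $0\le(Q_U^k)_{vv}\le r^k$.
\end{IEEEproof}

\end{document}
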